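# Stability of a Coupled SIS Epidemic Model with Polar Opinion Dynamics: Short Proofs, a Counterexample, and a Small-Gain Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Masada, and Ishii state two global stability theorems for a discrete-time networked SIS model coupled with polar opinion dynamics. Their main theorem, on endemic equilibria, cannot be proved at full strength because it is false: a network of four communities meets all its hypotheses and has two endemic equilibria. We show by a short maximum-norm argument that its conclusion holds when a small-gain inequality is added to its hypotheses and the recovery rates are below one. The constant in this inequality cannot be increased. Their theorem on the healthy equilibrium holds except for one degenerate family, in which every recovery rate equals one. We prove it directly and determine that family exactly. We also show that an endemic equilibrium exists whenever the maximal reproduction number exceeds one.

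## I. Introduction

The networked SIS (Susceptible-Infectious-Susceptible) model with fixed rates has a simple threshold behavior. In continuous time, the disease either dies out or settles at a unique endemic level [2], [3]. In discrete time, the threshold is studied in [4]. Convergence to the endemic level is proved for special initial states in [5] and, under a step-size restriction, for all nonzero ones in [6].

Later models let the rates depend on opinions that themselves respond to the epidemic [7], [8]. Xu, Masada, and Ishii [1] take for this purpose the polar opinion dynamics of [9]. They state a global stability theorem for the healthy equilibrium and, adapting an argument from [8], one for endemic equilibria. More recently, bistability was found in a continuous-time epidemic-opinion model, where it is caused by higher-order transmission [10]. We know of no earlier correction or simplification of the two theorems in [1].

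Our aim was to simplify their proofs, but neither theorem holds exactly as stated. We obtain three results under the standing assumptions of [1].

First, the healthy-state theorem [1, Theorem 1] has a direct proof that covers every case in which it is true. The exceptions have unit recovery rates and a periodic, stochastic, opinion-independent infection matrix (Theorem 1).

Second, the endemic theorem [1, Theorem 2] is false, even for arbitrarily small infection and recovery rates (Proposition 2). We therefore prove a corrected statement, which adds an explicit inequality $\gamma_x\gamma_z<1$ and takes recovery rates below one (Theorem 2). Its proof rests on two averaging inequalities. No constant larger than $1$ would suffice, even for local stability (Proposition 3).

Third, an endemic equilibrium exists whenever $R_{\max}>1$ (Proposition 1). This is proved in [1] for $R_{\min}>1$ and left open there for $R_{\min}\le 1<R_{\max}$.

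Several ingredients are borrowed. Lyapunov functions built from Perron vectors are classical for SIS models [2], [3]. Our infection error equation is a rescaled version of the one in [6], with an opinion term added. Our opinion error estimate is that of [1], with a missing input term restored. The two are combined by the usual small-gain argument; see [11].

Section II recalls the model and the two statements. Section III contains the positive results, Section IV the counterexamples, and Section V our conclusions.

*Notation:* We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the maximum norm. The spectral radius is $\rho(\cdot)$. Inequalities between vectors or matrices are entrywise, and $x>\mathbf 0$ means that every entry is positive. Along a trajectory, $x$ and $x^+$ stand for $x(k)$ and $x(k+1)$.

## II. Preliminaries and Problem Formulation

### A. Nonnegative Matrices

We use the following parts of Perron–Frobenius theory [12, Ch. 8]. Let $M\ge0$ be irreducible and of order at least two. Then $M$ has a positive left eigenvector for $\rho(M)$, and $\rho(M)$ exceeds every diagonal entry of $M$. Either $M$ is *primitive*, meaning that some power is positive, or it is *periodic*, meaning that its indices split into at least two classes that it permutes cyclically. A periodic matrix has zero diagonal. Finally, $\rho$ is nondecreasing in the entries of a nonnegative matrix.

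### B. Coupled SIS-Opinion Model

Each of $n\ge2$ communities has an infected fraction $x_i\in[0,1]$ and an opinion $z_i\in[0,1]$. Let $\mathcal N_i$ be the set of communities that can infect $i$. As in [1], self-loops are allowed. At opinion $s$, the recovery and infection rates are

$$
d_i(s)=\delta_{\min}+(\delta_i-\delta_{\min})s,\qquad
b_{ij}(s)=\beta_{ij}-(\beta_{ij}-\beta_{\min})s\quad (j\in\mathcal N_i),
$$

with $b_{ij}\equiv0$ for $j\notin\mathcal N_i$. The model of [1] is

$$
x_i^+=\big(1-d_i(z_i)\big)x_i+(1-x_i)\sum_j b_{ij}(z_i)x_j, \tag{1}
$$

$$
z_i^+=\theta_ix_i+(1-\theta_i)\big(z_i-(1-z_i)[\bar Lz]_i\big), \tag{2}
$$

where $\bar L=I-W$ and $W=[w_{ij}]$ is the social weight matrix. Put $B=[b_{ij}(0)]$ and $B_{\min}=[b_{ij}(1)]$. The standing assumptions of [1] apply throughout.

**Assumption 1.** For every $i$, we have $0<\delta_{\min}\le\delta_i\le1$, $0<\theta_i<1$, and $w_{ii}>0$. For $j\in\mathcal N_i$, we have $0<\beta_{\min}\le\beta_{ij}$. The matrices $B$ and $W$ are irreducible, $B\mathbf 1\le\mathbf 1$, and $W$ is row-stochastic.

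With $X=\operatorname{diag}(x)$, equation (1) reads $x^+=K(x,z)x$, where

$$
K(x,z)=I-\operatorname{diag}\big(d_i(z_i)\big)+(I-X)\big[b_{ij}(z_i)\big].
$$

Let $K_0=K(\mathbf 0,\mathbf 0)=(1-\delta_{\min})I+B$. The extreme reproduction numbers are

$$
R_{\max}=\rho(K_0)\ \ge\ R_{\min}=\rho\big(K(\mathbf 0,\mathbf 1)\big).
$$

We fix $v>\mathbf 0$ with $v^\top K_0=R_{\max}v^\top$. An equilibrium $(x^*,z^*)$ is *healthy* if $x^*=\mathbf 0$ and *endemic* otherwise.

### C. Problem of Interest

The two statements under study are the following.

**Statement H** [1, Theorem 1]. If $R_{\max}\le1$, then $(\mathbf 0,\mathbf 0)$ is globally asymptotically stable.

**Statement E** [1, Theorem 2]. Let $R_{\max}>1$, and let $(x^*,z^*)$ be an endemic equilibrium. Then $x^*$ is asymptotically stable for all $x(0)\ne\mathbf 0$ provided that

$$
Bx^*\le x^*. \tag{3}
$$

In addition, $z^*$ is globally asymptotically stable provided that

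$$
-2w_{ii}-\frac{\theta_i}{1-\theta_i}<[\bar Lz^*]_i<\frac{\theta_i}{1-\theta_i},\qquad i\in[n]. \tag{4}
$$

## III. Main Results

### A. Well-Posedness and Forms of the Equilibria

**Lemma 1.** The cube $[0,1]^{2n}$ is invariant. With $\theta_{\min}=\min_i\theta_i$,

$$
\|z^+\|\le\|x\|+(1-\theta_{\min})\|z\|. \tag{5}
$$

Hence $x(k)\to\mathbf 0$ implies $z(k)\to\mathbf 0$, and $(\mathbf 0,\mathbf 0)$ is the only healthy equilibrium. Every endemic equilibrium has $x^*>\mathbf 0$.

*Proof.* The right side of (1) is a convex combination of two numbers in $[0,1]$. The last bracket in (2) equals $z_i^2+(1-z_i)[Wz]_i$, which lies between $z_i$ and $[Wz]_i$. This gives invariance and (5). If $x_i^*=0$ at an equilibrium, then (1) gives $x_j^*=0$ for all $j\in\mathcal N_i$, so $x^*=\mathbf 0$ by irreducibility. ∎

### B. Stability Analysis of the Healthy Equilibrium

**Theorem 1.** Let $R_{\max}\le1$. Then $(\mathbf 0,\mathbf 0)$ is globally asymptotically stable, except precisely when

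$$
\delta_{\min}=1\quad\text{and}\quad B=B_{\min}\text{ is row-stochastic and periodic.} \tag{6}
$$

*Proof.* By (1),

$$
x^+\le K_0x-XBx, \tag{7}
$$

so $v^\top x$ is nonincreasing. Together with (5), this gives Lyapunov stability, and it remains to decide whether $v^\top x(k)\to0$.

Suppose that the limit is positive. Restart the system at a limit point of the trajectory. By continuity, $v^\top x$ is a positive constant along the new trajectory. Multiplying (7) by $v^\top$ then forces

$$
R_{\max}=1,\qquad XBx=\mathbf 0,\qquad x^+=K_0x
$$

at every step. Thus $x(k)=K_0^kx(0)$ is never a positive vector, so $K_0$ is periodic and $\delta_{\min}=1$. This already proves the theorem when $\delta_{\min}<1$.

In the remaining case, $K_0=B$, and $v^\top B\mathbf 1=v^\top\mathbf 1$ shows that $B$ is row-stochastic. By irreducibility, each $x_j(k)$ is positive infinitely often. Since $z_j^+\ge\theta_jx_j+(1-\theta_j)z_j^2$, eventually $z(k)>\mathbf 0$. From then on, $Bx=x^+\le[b_{ij}(z_i)]x$ forces $(B-B_{\min})x=\mathbf 0$. Hence $B=B_{\min}$, and (6) holds.

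Conversely, under (6) we have $R_{\max}=1$ and $x^+=(I-X)Bx$. Start with a nonzero $x$ supported on one cyclic class of $B$. Then $x$ and $Bx$ have disjoint supports at every step, so $x^+=Bx$ and $v^\top x$ stays constant. ∎

The smallest exception has $n=2$ and $\delta_{\min}=\beta_{\min}=\beta_{12}=\beta_{21}=1$. There $x$ can alternate between $(1,0)$ and $(0,1)$. The proof of Statement H in [1] uses a comparison system and the stability theorem of [4]; the proof above needs neither.

### C. Existence and Stability Analysis of Endemic Equilibria

**Proposition 1.** If $R_{\max}>1$, then an endemic equilibrium exists.

*Proof.* For $\varepsilon\in(0,1)$, replace $x^+$ by $(1-\varepsilon)x^++\varepsilon\mathbf 1$. The modified map is continuous and sends the cube into itself. By Brouwer's theorem it has a fixed point $(x^\varepsilon,z^\varepsilon)$, and

$$
v^\top x^\varepsilon>(1-\varepsilon)\,v^\top K(x^\varepsilon,z^\varepsilon)\,x^\varepsilon. \tag{8}
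$$

Along a sequence $\varepsilon\to0$, these points converge to an equilibrium of (1)–(2). If it were $(\mathbf 0,\mathbf 0)$, then $(1-\varepsilon)v^\top K(x^\varepsilon,z^\varepsilon)$ would tend to $R_{\max}v^\top>v^\top$, contradicting (8). ∎

For stability we need two short lemmas.

**Lemma 2.** If $R_{\max}>1$, all $\delta_i<1$, and $x(0)\ne\mathbf 0$, then $\sum_k\min_ix_i(k)=\infty$.

*Proof.* Let $\varepsilon=\min\{\beta_{\min},1-\max_i\delta_i\}>0$. For $j\in\mathcal N_i$,

$$
x_i^+\ge\varepsilon\big(x_i+(1-x_i)x_j\big)\ge\varepsilon\max\{x_i,x_j\}.
$$

Following paths in the graph gives $\min_ix_i(k+n)\ge\varepsilon^n\|x(k)\|>0$. If the sum were finite, then $x(k)\to\mathbf 0$, and so $z(k)\to\mathbf 0$. For large $k$ we would have $v^\top K(x,z)\ge v^\top$. The positive sequence $v^\top x(k)$ would then be eventually nondecreasing, a contradiction. ∎

**Lemma 3.** Suppose that $|y_i^+|\le(1-\alpha_i)\|y\|+\alpha_iq$ for all $i$ and $k$, where $q(k)$ is bounded, $\alpha_i(k)\in[0,1]$, and $\sum_k\min_i\alpha_i(k)=\infty$. Then $\limsup\|y\|\le\limsup q$.

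*Proof.* Fix $\lambda>\limsup q$ and put $p=\max\{\|y\|-\lambda,0\}$. For large $k$, we have $p^+\le(1-\min_i\alpha_i)\,p$. Hence $p\to0$. ∎

Now fix an endemic equilibrium $(x^*,z^*)$. Define the errors $u_i=x_i/x_i^*-1$ and $e=z-z^*$, and put $\ell=\bar Lz^*$. Let

$$
h_i(s)=\sum_jb_{ij}(s)\frac{x_j^*}{x_i^*},\qquad
c_i=\delta_i-\delta_{\min}+(1-x_i^*)\big(h_i(0)-h_i(1)\big),
$$

$$
\kappa_i=1-(1-\theta_i)\big(1-w_{ii}+|w_{ii}+\ell_i|\big).
$$

Each $h_i$ is positive and nonincreasing on $[0,1]$. Condition (3) says exactly that $h_i\le1$, and (4) says exactly that $\kappa_i>0$, for all $i$. Under (4), the two gains are

$$
\gamma_x=\max_i\frac{c_i}{h_i(1)\,x_i^*},\qquad
\gamma_z=\max_i\frac{\theta_ix_i^*}{\kappa_i}.
$$

**Theorem 2.** Let $R_{\max}>1$ and $\delta_i<1$ for all $i$. Let $(x^*,z^*)$ be an endemic equilibrium satisfying (3) and (4).

(i) Every trajectory with $x(0)\ne\mathbf 0$ satisfies

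$$
\limsup\|u\|\le\gamma_x\limsup\|e\|,\qquad
\limsup\|e\|\le\gamma_z\limsup\|u\|.
$$

In particular, $x(k)\to x^*$ if and only if $z(k)\to z^*$.

(ii) If also $\gamma_x\gamma_z<1$, then $(x^*,z^*)$ is Lyapunov stable and attracts every trajectory with $x(0)\ne\mathbf 0$. It is then the only endemic equilibrium.

*Proof.* The affine function $(1-x_i^*)h_i(s)-d_i(s)$ has slope $-c_i$. By the equilibrium equation, it vanishes at $s=z_i^*$. Writing $h_i$ for $h_i(z_i)$, we obtain

$$
1-d_i(z_i)=1-h_i+h_ix_i^*-c_ie_i.
$$

Substitute this into (1), divide by $x_i^*$, and subtract $1$. The result is

$$
u_i^+=(1-h_i)u_i+h_i(1-x_i)[Pu]_i-\frac{c_ix_i}{x_i^*}\,e_i, \tag{9}
$$

where $P_{ij}=b_{ij}(z_i)x_j^*/(h_ix_i^*)$ is row-stochastic. By (3), the first two coefficients are nonnegative, and their sum is $1-h_ix_i$. Therefore

$$
|u_i^+|\le(1-h_ix_i)\|u\|+h_ix_i\,\gamma_x\|e\|. \tag{10}
$$

Next, subtracting the equilibrium equation from (2) gives

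$$
e_i^+=(1-\theta_i)\big((z_i+\ell_i)e_i+(1-z_i)[We]_i\big)+\theta_ix_i^*u_i. \tag{11}
$$

Inside the bracket, $e_i$ has coefficient $w_{ii}+\ell_i+z_i(1-w_{ii})$. The other coefficients are nonnegative and sum to $(1-z_i)(1-w_{ii})$. The absolute values thus sum to at most $|w_{ii}+\ell_i|+1-w_{ii}$, and

$$
|e_i^+|\le(1-\kappa_i)\|e\|+\kappa_i\,\gamma_z\|u\|. \tag{12}
$$

Lemma 3 applies to (12) by (4). It applies to (10) by Lemma 2, since $h_i\ge h_i(1)>0$. This proves (i).

If $\gamma_x\gamma_z<1$, then (i) forces both upper limits, which are finite, to vanish. Moreover, (10) and (12) show that $\max\{\gamma_z\|u\|,\|e\|\}$ is nonincreasing, which gives Lyapunov stability. ∎

**Remark 1** (unit recovery rates). Some restriction is needed when $\delta_i=1$ is allowed. If all $\delta_i=1$, then $x(0)=z(0)=\mathbf 1$ gives $x(1)=\mathbf 0$. However, Theorem 2 holds for all $\delta_i\le1$ if $x(0)\ne\mathbf 0$ is replaced by the necessary condition $x(2)\ne\mathbf 0$. Indeed, (1) and (2) give

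$$
1-x_i^+\ge\delta_{\min}x_i,\qquad
1-z_i^+\ge\theta_i(1-x_i)+(1-\theta_i)w_{ii}(1-z_i),
$$

and hence

$$
1-z_i(k+2)\ge\theta_i\min\{\delta_{\min},(1-\theta_i)w_{ii}\}.
$$

Also $1-d_i(z_i)\ge(1-\delta_{\min})(1-z_i)$, and $R_{\max}>1$ implies $\delta_{\min}<1$. So $1-d_i(z_i(k))$ is bounded away from zero for $k\ge2$, and the proof of Lemma 2 applies from that time on.

### D. Discussion on the Small-Gain Condition

The proof of Statement E in [1] loses both coupling terms. Equation (21) there is the equilibrium equation with $z_i(k)$ in place of $z_i^*$, which removes the last term of (9). The opinion error is then computed without the last term of (11). Conditions (3) and (4) control each subsystem when the other is at rest, while $\gamma_x\gamma_z$ bounds the feedback between them.

The added condition does not require very weak feedback. Suppose that every community has $\nu$ neighbors, with common rates $\beta_{ij}=\beta$ and $\delta_i=\delta<1$. Suppose also that $R_{\min}>1$, that is, $\delta<\nu\beta_{\min}$.

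The equation $d_i(a)=(1-a)h_i(a)$, taken with a constant vector $x^*$, has a root $a\in(0,1)$. It gives an equilibrium $x^*=z^*=a\mathbf 1$ satisfying (3) and (4). There $\gamma_x\gamma_z=c/(\nu\beta_{\min})$, where

$$
c=\delta-\delta_{\min}+(1-a)\nu(\beta-\beta_{\min})=\frac{\delta}{1-a}-\nu\beta_{\min}.
$$

Assume that $\beta\le2\beta_{\min}$ and $\delta\le2\delta_{\min}$. The first expression gives $c<\nu\beta_{\min}$ when $a\ge1/2$, and the second gives it when $a\le1/2$. Thus Theorem 2(ii) covers these networks, for all admissible $W$ and $\theta_i$, whenever opinions change each rate by at most a factor of two.

We do not claim that $\gamma_x\gamma_z<1$ is necessary for a given network, and we have not evaluated it on the simulation data of [1].

## IV. Counterexamples

Both examples work like a toggle switch [13]. Each half of a ring raises the concern of the other half and so suppresses the infection there.

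### A. Two Endemic Equilibria

**Proposition 2.** Statement E is false. There is a system with $n=4$ and $R_{\min}>1$ that has two endemic equilibria, each satisfying (3) and (4), with different $x^*$ and different $z^*$. Its infection and recovery rates can be taken arbitrarily small.

*Proof.* Take indices modulo $4$. Let $\mathcal N_i=\{i-1,i\}$ and $w_{ii}=w_{i,i-1}=1/2$. Fix $0<\eta\le10^{-5}$, put $\delta_{\min}=\beta_{\min}=10\eta$, and choose the following parameters.

| | $\delta_i/\eta$ | $\beta_{ii}/\eta$ | $\beta_{i,i-1}/\eta$ | $\theta_i$ |
|---|---|---|---|---|
| $i=1,3$ | $14433$ | $6414$ | $10$ | $49/334$ |
| $i=2,4$ | $10$ | $10$ | $62$ | $5/13$ |

Assumption 1 holds. The irreducible matrix $K(\mathbf 0,\mathbf 1)$ has $(2,2)$ entry $1$, so $R_{\max}\ge R_{\min}>1$. We claim that

$$
x^*=\Big(\frac14,\frac35,\frac1{98},\frac15\Big),\qquad
z^*=\Big(\frac14,\frac12,\frac13,\frac14\Big)
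$$

is an equilibrium.

The equilibrium form of (1) is $d_ix_i=(1-x_i)(b_{ii}x_i+b_{i,i-1}x_{i-1})$, with the rates evaluated at $z_i$. After division by $\eta$, its four instances are the identities

$$
\begin{aligned}
\tfrac{14463}{4}\cdot\tfrac14&=\tfrac34\big(4813\cdot\tfrac14+10\cdot\tfrac15\big),\\
10\cdot\tfrac35&=\tfrac25\big(10\cdot\tfrac35+36\cdot\tfrac14\big),\\
\tfrac{14453}{3}\cdot\tfrac1{98}&=\tfrac{97}{98}\big(\tfrac{12838}{3}\cdot\tfrac1{98}+10\cdot\tfrac35\big),\\
10\cdot\tfrac15&=\tfrac45\big(10\cdot\tfrac15+49\cdot\tfrac1{98}\big).
\end{aligned}
$$

For the third, note that $12838=98\cdot131$ and $14453=97\cdot149$.

The equilibrium form of (2) is $x_i-z_i=\frac{1-\theta_i}{2\theta_i}(1-z_i)(z_i-z_{i-1})$. Its four instances are

$$
0=0,\qquad
\tfrac1{10}=\tfrac45\cdot\tfrac12\cdot\tfrac14,\qquad
-\tfrac{95}{294}=\tfrac{285}{98}\cdot\tfrac23\cdot\big(-\tfrac16\big),\qquad
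-\tfrac1{20}=\tfrac45\cdot\tfrac34\cdot\big(-\tfrac1{12}\big).
$$

This proves the claim.

Since $x_{i-1}^*/x_i^*<59$, we have

$$
[Bx^*]_i/x_i^*\le\beta_{ii}+59\beta_{i,i-1}\le7004\eta<1,
$$

so (3) holds. Further, $\bar Lz^*=(0,\frac18,-\frac1{12},-\frac1{24})$, while $\theta_i/(1-\theta_i)$ equals $\frac{49}{285}$ or $\frac58$. Both values exceed $\frac18$, so (4) holds.

The parameters are invariant under $i\mapsto i+2$. Hence

$$
x^{**}=\Big(\frac1{98},\frac15,\frac14,\frac35\Big),\qquad
z^{**}=\Big(\frac13,\frac14,\frac14,\frac12\Big)
$$

is another endemic equilibrium satisfying (3) and (4). The trajectory that starts there has $x(0)\ne\mathbf 0$, and neither $x(k)\to x^*$ nor $z(k)\to z^*$. ∎

Consequently, the step of [1, Algorithm 1] that computes a globally stable endemic equilibrium when $R_{\min}>1$ needs a further hypothesis.

### B. Sharpness of the Constant

The second example has no self-loops in its physical network, and it shows that even local stability can fail.

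**Proposition 3.** For every rational $g>1$, there is a system with $R_{\max}>1$ and all $\delta_i<1$ that has an unstable endemic equilibrium satisfying (3), (4), and $\gamma_x\gamma_z=g$.

*Proof.* Choose a rational $a>0$ so small that $g(1-a)>1$ and $m:=1-ga/(1-a)>0$. Put $h=1/(g+1)$, and take $N$ with $mN$ an integer. Arrange four groups of $N$ communities in a ring, and give every physical edge the rate $\beta_{\min}=h/N$. Let $\delta_{\min}=(1-a)mh$ and $\tau\in(0,1)$.

- Member $p$ of an odd group is infected by the other members of its group and by member $p$ of the preceding group. It has $\delta_i=\delta_{\min}+gh<1$ and $\theta_i=\tau$.
- Each member of an even group is infected by $mN$ members of the preceding group. It has $\delta_i=\delta_{\min}$ and $\theta_i=1-\tau$.
- Every community has $w_{ii}=1/2$, and $w_{ij}=1/(2N)$ for each $j$ in the preceding group.

Assumption 1 holds, and $K_0\mathbf 1>\mathbf 1$ gives $R_{\max}>1$. In odd groups $d_i(a)=(1-a)h$, and in even groups $d_i(a)=(1-a)mh$. So $x^*=z^*=a\mathbf 1$ is an equilibrium. It satisfies (3) and (4), with $\gamma_x=g/a$ and $\gamma_z=a$.

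Linearize (9) and (11). The errors that are constant on groups and change sign under a shift by two groups form an invariant subspace of dimension four. As $N\to\infty$ and $\tau\to0$, the linear map on this subspace tends to

$$
\begin{aligned}
u_1^+&=(1-ah)u_1-gh\,e_1, & u_2^+&=(1-mh)u_2+(1-a)mh\,u_1,\\
e_1^+&=\tfrac{1+a}{2}e_1-\tfrac{1-a}{2}e_2, & e_2^+&=a\,u_2,
\end{aligned}
$$

where the indices now label groups. The monic characteristic polynomial of this limit, evaluated at $1$, equals

$$
\tfrac12\,a(1-a)mh^2\big(1-g(1-a)\big)<0.
$$

The same sign holds for large $N$ and small $\tau$, so the Jacobian has a real eigenvalue greater than $1$. An interior fixed point of a smooth map with such an eigenvalue is unstable, by Lyapunov's indirect method. ∎

## V. Conclusion

The healthy-state theorem of [1] follows from one linear Lyapunov function and fails only in the degenerate case (6). The endemic theorem of [1] is false, since its hypotheses imply neither uniqueness nor local stability. Its conclusion is recovered from the inequalities (10) and (12) when $\gamma_x\gamma_z<1$ and the recovery rates are below one, and the constant $1$ is optimal. It remains open which network structures give global stability when the gain product is larger.

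## References

[1] Q. Xu, T. Masada, and H. Ishii, "Stability analysis and intervention strategies on a coupled SIS epidemic model with polar opinion dynamics," arXiv:2503.01285, 2025.

[2] A. Lajmanovich and J. A. Yorke, "A deterministic model for gonorrhea in a nonhomogeneous population," *Math. Biosci.*, vol. 28, pp. 221–236, 1976.

[3] A. Fall, A. Iggidr, G. Sallet, and J. J. Tewa, "Epidemiological models and Lyapunov functions," *Math. Model. Nat. Phenom.*, vol. 2, no. 1, 2007.

[4] P. E. Paré, J. Liu, C. L. Beck, B. E. Kirwan, and T. Başar, "Analysis, estimation, and validation of discrete-time epidemic processes," *IEEE Trans. Control Syst. Technol.*, vol. 28, no. 1, pp. 79–93, 2020.

[5] B. Prasse and P. Van Mieghem, "The viral state dynamics of the discrete-time NIMFA epidemic model," arXiv:1903.08027, 2019.

[6] F. Liu, S. Cui, X. Li, and M. Buss, "On the stability of the endemic equilibrium of a discrete-time networked epidemic model," arXiv:2001.07451, 2020.

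[7] B. She, J. Liu, S. Sundaram, and P. E. Paré, "On a networked SIS epidemic model with cooperative and antagonistic opinion dynamics," *IEEE Trans. Control Netw. Syst.*, vol. 9, no. 3, pp. 1154–1165, 2022.

[8] Y. Lin, W. Xuan, R. Ren, and J. Liu, "On a discrete-time network SIS model with opinion dynamics," in *Proc. 60th IEEE Conf. Decision and Control*, 2021, pp. 2098–2103.

[9] V. Amelkin, F. Bullo, and A. K. Singh, "Polar opinion dynamics in social networks," *IEEE Trans. Autom. Control*, vol. 62, no. 11, pp. 5650–5665, 2017.

[10] S. Samadi, J. I. Caiza, S. Gracy, and P. E. Paré, "A networked SIS epidemic-opinion model with higher-order interactions," arXiv:2608.31032, 2026.

[11] Z.-P. Jiang and Y. Wang, "Input-to-state stability for discrete-time nonlinear systems," *Automatica*, vol. 37, no. 6, pp. 857–869, 2001.

[12] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2012.

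[13] T. S. Gardner, C. R. Cantor, and J. J. Collins, "Construction of a genetic toggle switch in *Escherichia coli*," *Nature*, vol. 403, pp. 339–342, 2000.
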